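# The Price of the Grouping Effect in Consistent Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Mnet aims to give highly correlated predictors similar coefficients while selecting variables consistently without an irrepresentable condition. We determine, up to constant factors, how far these goals are compatible for global minimizers of penalized least squares. The penalty may be any lower semicontinuous, permutation-invariant function that is nondecreasing in the absolute coefficients. Let Δ bound the gap between the coefficients of identical predictors at all penalty levels. Let $d$ be the sparsity, $\beta_*$ the smallest signal, and $\lambda=\sigma\sqrt{(\log p)/n}$. Assume Gaussian errors, $d\to\infty$, $p\ge d^2$, $n\gtrsim d\log p$ and $\beta_*\gtrsim\lambda$. Uniform selection consistency under a sparse Riesz condition, of rank a large multiple of $d$, is possible if and only if
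$$\max(\beta_*,\Delta)\max(\Delta,\lambda)\gtrsim d\lambda^2 .$$
In particular, exact grouping requires signals of order $d\lambda$, and an explicit nonseparable penalty attains this order. Separable penalties, including the Mnet, need $\Delta\gtrsim\sqrt d\,\lambda$ however strong the signals are.

*Key words and phrases:* Correlated predictors, grouping effect, irrepresentable condition, lower bound, sparse Riesz condition.

## 1. Introduction

A regression method has a grouping effect if nearly identical predictors receive nearly equal coefficients. Zou and Hastie (2005) derived this property for the elastic net from strict convexity. It also holds for sorted $\ell_1$ norms (Bondell and Reich (2008); Figueiredo and Nowak (2014)). However, consistent selection by the Lasso, the elastic net and related convex methods requires an irrepresentable condition (Zhao and Yu (2006); Jia and Yu (2010); Lee, Sun and Taylor (2015)). Concave penalties need only eigenvalue conditions (Zhang (2010); Zhang and Zhang (2012); Loh and Wainwright (2017)), but they favor one member of a correlated group.

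Huang et al. (2016) proposed the Mnet, which adds a ridge term to the minimax concave penalty (MCP), to obtain both advantages. Their Proposition 1 is a grouping inequality, and their Theorems 1 and 2 concern selection under eigenvalue conditions. Sorted nonconvex penalties have been studied with related aims (Gagneux, Massias and Soubies (2025)). We ask how much grouping any penalty can retain while remaining selection consistent.

Under the assumptions in the abstract, the smallest attainable gap Δ has the following order.

| Smallest signal | All penalties | Separable penalties |
|---|---|---|
| $\lambda\lesssim\beta_*\lesssim\sqrt d\,\lambda$ | $\sqrt d\,\lambda$ | $\sqrt d\,\lambda$ |
| $\sqrt d\,\lambda\lesssim\beta_*\ll d\lambda$ | $d\lambda^2/\beta_*$ | $\sqrt d\,\lambda$ |
| $\beta_*\gg d\lambda$ | $0$ | $\sqrt d\,\lambda$ |

The necessity results cited above concern convex penalties. The closest lower bound we know for a general nonconvex class is that of Zhang, Wainwright and Jordan (2017). It concerns the prediction error of unfavorable local minimizers, for separable penalties and ill-conditioned designs. Our bound concerns selection by every global minimizer on nearly orthogonal designs. It assumes no convexity, smoothness or separability, and it allows the penalty to be chosen from the data. To our knowledge, the penalty in Section 2.2 is also the first in this class shown to combine exact grouping with selection consistency under a sparse eigenvalue condition alone, given sufficiently strong signals.

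Section 2 defines approximate grouping, shows that the grouping inequality fails for the nonconvex Mnet, and introduces two penalties. Section 3 gives the lower bound, its attainment, and a sharp constant for separable penalties under bounded noise. Section 4 discusses the scope of the results. Proofs are in the Appendix.

## 2. The grouping effect

Consider $y=X\beta^o+\varepsilon$, where $X=(x_1,\dots,x_p)$ and $\|x_j\|^2=n$. Write $\Sigma=X'X/n$ and $\mathcal O=\{j:\beta^o_j\ne0\}$. A *minimizer* always means a global minimizer of
$$M(b)=\frac1{2n}\|y-Xb\|^2+J(b).$$

A *penalty* is a lower semicontinuous, permutation-invariant function $J:\mathbb R^p\to[0,\infty)$ such that $J(0)=0$ and $J(b)\le J(\tilde b)$ whenever $|b_j|\le|\tilde b_j|$ for all $j$. It is *separable* if $J(b)=\sum_j\rho(b_j)$. The class includes the $\ell_0$, bridge, SCAD, MCP, elastic net, Mnet and sorted $\ell_1$ penalties.

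### 2.1. Approximate grouping

**Definition.** A penalty is *Δ-grouping* if, for every $b$ and $j\ne k$, the pair $(b_j,b_k)$ can be replaced, without increasing $J$, by a pair with the same sum whose entries differ by at most Δ.

This is exactly what is needed to control duplicated predictors at all penalty levels, with ties resolved as favorably as possible.

**Proposition 1.** *(i) A penalty $J$ is Δ-grouping if and only if the following holds for every $n$, every $(X,y)$ with $x_j=x_k$, and every $t>0$: if the criterion with penalty $tJ$ has a minimizer, it has one with $|\hat\beta_j-\hat\beta_k|\le\Delta$.*

*(ii) Consider the Mnet penalty*
$$\rho(t)=\lambda_1\int_0^{|t|}\{1-x/(\gamma\lambda_1)\}_+\,dx+\lambda_2t^2/2,\qquad\lambda_1,\lambda_2,\gamma>0 .$$
*It is 0-grouping if $\gamma\lambda_2\ge1$. If $\gamma\lambda_2<1$, put $t_1=\lambda_1\sqrt{\gamma/\lambda_2}$ and $g_1=\lambda_1\sqrt{\gamma\lambda_2}$. For $p=2$, $x_1=x_2$ and $y=(t_1+g_1)x_1$, the only minimizers are $(t_1,0)$ and $(0,t_1)$.*

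The supplement of Huang et al. (2016) argues, also for $\gamma\lambda_2<1$, that
$$|\hat\beta_j-\hat\beta_k|\le\xi n^{-1/2}\sqrt{2(1-\Sigma_{jk})}\,\|y\| .$$
By part (ii), no finite ξ makes this true in that range.

### 2.2. Two penalties

For $g,\tau>0$ and $\Delta\ge0$, define
$$\rho_0(t)=g\max(|t|,\Delta/2)\,1\{t\ne0\},\qquad \psi(t)=g\big(\sqrt{\tau^2+t^2}-\tau\big),$$
$$f(t)=\frac{g}{72\tau}(\tau^2-t^2)_+\,1\{t\ne0\},$$
and
$$J_0(b)=\sum_j\{\rho_0(b_j)+\psi(b_j)\},\qquad J_1(b)=J_0(b)+\max_jf(b_j).$$

When $\Delta=0$, $J_0$ is an elastic net whose ridge term is made linear in the tails. The extra term in $J_1$ is a single charge for having any small nonzero coefficient. We will choose it large enough to exclude all false selections at once. Because it is charged only once, the curvature of ψ can still offset it when two coefficients are averaged.

**Proposition 2.** *Both $J_0$ and $J_1$ are Δ-grouping penalties. Let $\hat\beta$ be any minimizer for either of them, and put $\omega=\psi''(\max\{|\hat\beta_j|,|\hat\beta_k|\})$. If $1-\Sigma_{jk}\le\omega/4$, then*
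$$|\hat\beta_j-\hat\beta_k|\le\max\Big\{\Delta,\ 8\omega^{-1}n^{-1/2}\sqrt{2(1-\Sigma_{jk})}\,\|y\|\Big\}.$$

## 3. Selection properties

In Sections 3.1 and 3.2, $\varepsilon\sim N(0,\sigma^2I_n)$ and $\lambda=\sigma\sqrt{(\log p)/n}>0$. The sparse Riesz condition (SRC) with rank $d^*$ and bounds $c_*,c^*$ requires
$$c_*\|v\|^2\le v'\Sigma v\le c^*\|v\|^2\quad\text{whenever }\|v\|_0\le d^* .$$

### 3.1. The lower bound

Fix $\theta\in(0,1/2]$. We use the standard type of design on which the irrepresentable condition fails.

**(H)** We have $\mathcal O=\{1,\dots,d\}$ and $p\ge d^2$. The Gram matrix satisfies $\Sigma_{\mathcal O}=I$, $\Sigma_{j,d+1}=\theta/\sqrt d$ for $j\le d$, and $\Sigma_{jk}=0$ for $j\le d+1<k$. The SRC holds with rank $d$ and bounds $1/2,3/2$.

**Theorem 1.** *Assume (H). Given $\beta_*>0$ and $\Delta\ge0$, put $\delta=\max(\Delta,\lambda)$ and $T=\max(\beta_*,\delta)$. The following hold with a universal constant $K$ and a sequence $e_d\to0$ that depends only on θ.*

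*(i) There is a $\beta^o$ with support $\mathcal O$ and nonzero entries in $[32T,128T]$ such that, outside an event of probability at most*
$$\frac{K\,T\delta}{\theta^2d\lambda^2}+e_d,$$
*no Δ-grouping penalty has a minimizer with support $\mathcal O$.*

*(ii) For separable Δ-grouping penalties, the same statement holds with $\delta^2$ in place of $T\delta$.*

The exceptional event does not depend on the penalty, so the theorem covers cross-validation and oracle tuning within the class. For example, on (H) there are arbitrarily strong signals for which, with probability tending to one, no Mnet with $\gamma\lambda_2\ge1$ selects $\mathcal O$. By Proposition 1, these are the only Mnet penalties that group exactly.

### 3.2. Attaining the bound

Let $\hat\beta^o$ be the oracle estimator that minimizes
$$\frac1{2n}\|y-Xb\|^2+\sum_{j\in\mathcal O}\{g\max(|b_j|,\Delta/2)+\psi(b_j)\}\tag{1}$$
over vectors vanishing outside $\mathcal O$.

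**Theorem 2.** *Suppose that $|\mathcal O|\le d$, that $|\beta^o_j|\ge\beta_*$ on $\mathcal O$, and that the lower inequality of the SRC holds with $c_*\in(0,1]$ and $d^*\ge600d/c_*$. Consider either of the following cases.*

*(i) $J=J_0$ with $g=\lambda\sqrt{c_*/d}$, $\Delta=300\lambda\sqrt{d/c_*}$ and any τ, and $\beta_*\ge64\lambda/\sqrt{c_*}$.*

*(ii) $J=J_1$ with any $\Delta\ge0$, $g=128\lambda^2/\max(\Delta,16\lambda)$ and $\tau=10^4dg/c_*$, and $\beta_*\ge64\lambda/\sqrt{c_*}+2\tau$.*

*Then, with probability at least $1-2/p$, $\hat\beta^o$ is the unique minimizer of $M$ and $\operatorname{sgn}(\hat\beta^o)=\operatorname{sgn}(\beta^o)$.*

To combine the theorems, fix $0<c_*<1<c^*$. Let $\mathcal C$ be the class of pairs $(X,\beta^o)$ in which $X$ satisfies the SRC with these bounds and rank $\lceil600d/c_*\rceil$, and $\beta^o$ has at most $d$ nonzero entries, each at least $\beta_*$ in absolute value. Call a sequence of penalties *consistent* if the probability of having a unique minimizer, with support $\mathcal O$, tends to one uniformly over $\mathcal C$.

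**Corollary 1.** *There are positive constants $K_0,K_1,K_2$, depending only on $c_*$ and $c^*$, for which the following holds. Suppose that $d\to\infty$, $p\ge d^2$, $n\ge K_0d\log p$ and $\beta_*\ge128\lambda/\sqrt{c_*}$.*

*(i) Consistent Δ-grouping penalties exist if $\max(\beta_*,\Delta)\max(\Delta,\lambda)\ge K_2d\lambda^2$. They do not exist if this product is at most $K_1d\lambda^2$.*

*(ii) Consistent separable Δ-grouping penalties exist if $\Delta^2\ge K_2d\lambda^2$. They do not exist if $\Delta^2\le K_1d\lambda^2$.*

Thus exact grouping raises the required signal from order λ to order $d\lambda$.

### 3.3. Separable penalties on a given design

For separable penalties, the obstruction is present on every full-rank design that violates the irrepresentable condition. We state this for bounded noise, where the sharp constant can be found.

Suppose that Σ has smallest eigenvalue $c_{\min}>0$. For a nonempty proper subset $\mathcal O$, let
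$$\kappa=\max_{k\notin\mathcal O}\|\Sigma_{\mathcal O}^{-1}\Sigma_{\mathcal O,k}\|_1 .$$
Fix $\lambda_0>0$, and consider all ε with $X_{\mathcal O}'\varepsilon=0$ and $\|X'\varepsilon\|_\infty\le n\lambda_0$. (Noise in the span of $X_{\mathcal O}$ only shifts $\beta^o$.) Say that a penalty *selects strong signals* if there is a finite $\beta_*$ such that some minimizer has support $\mathcal O$, for all these ε and all $\beta^o$ with support $\mathcal O$ and $\min_{\mathcal O}|\beta_j^o|\ge\beta_*$. Let $\Delta_X$ be the infimum of the Δ for which a separable Δ-grouping penalty selects strong signals.

**Theorem 3.** *If $\kappa<1$, then $\Delta_X=0$. If $\kappa\ge1$, then*
$$2\kappa\lambda_0\le\Delta_X\le2\kappa\lambda_0/c_{\min}.$$

The gap therefore jumps from zero to at least $2\lambda_0$ at the irrepresentable threshold. The constant 2 is sharp for each $\kappa\ge1$: the design with $p=d+1$, $\Sigma_{\mathcal O}=I$ and $\Sigma_{j,d+1}=\kappa/d$ has $c_{\min}=1-\kappa/\sqrt d\to1$.

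## 4. Discussion

The conflict between grouping and selection in the Mnet cannot be removed by changing the shape of a separable penalty. A nonseparable penalty removes it, but only for signals about $d$ times larger than selection alone requires.

The lower bounds concern global minimizers and penalties that treat the coordinates symmetrically. They do not cover selected local minimizers, post-processing, coordinate-specific weights, or correlation-based penalties such as that of Huang et al. (2011). Theorem 2 establishes statistical attainability only. Its tuning uses $d$, σ and $c_*$, its constants are not optimized, and we make no claim about computation.

## Appendix: Proofs

**Proof of Proposition 1.** (i) When $x_j=x_k$, the replacement in the definition preserves the loss. This gives the forward implication.

Conversely, fix $b$. Take $x_j=x_k$ with the $p-1$ distinct columns orthogonal, and let $y=Xb$. By monotonicity of $J$, the minimization may be restricted to vectors whose $j$th and $k$th entries have nonnegative product. The loss is coercive there, so minimizers exist. For each $t$, choose a minimizer $b^t$ with $|b^t_j-b^t_k|\le\Delta$. Then $J(b^t)\le J(b)$, and the loss at $b^t$ is at most $tJ(b)$. Hence $b^t$ stays bounded as $t\downarrow0$. By lower semicontinuity, any limit point is the required replacement.

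(ii) If $\gamma\lambda_2\ge1$, then ρ is convex and we may average the two coefficients. If $\gamma\lambda_2<1$, then $\rho(t)/t$ decreases on $(0,\gamma\lambda_1]$ and equals $\gamma\lambda_1^2/(2t)+\lambda_2t/2$ afterwards. Thus $\rho(t)\ge g_1t$ on $\mathbb R$, with equality only at $0$ and $t_1$. Writing $s=b_1+b_2$, we get
$$M(b)\ge(t_1+g_1-s)^2/2+g_1s .$$
The right side is uniquely minimized at $s=t_1$, and equality holds exactly when $b_1,b_2\in\{0,t_1\}$. □

**Proof of Proposition 2.** Symmetry and lower semicontinuity are clear. Monotonicity follows from $\psi'(t)\ge gt/(\sqrt2\tau)\ge|f'(t)|$ on $(0,\tau)$.

Replace a pair $(x+e,x-e)$ with $2e>\Delta$ by $(x,x)$. By symmetry, assume $x\ge0$. The $\rho_0$ part does not increase, since
$$\rho_0(x+e)+\rho_0(x-e)\ge2g\max(x,e)\ge2\rho_0(x).$$
The ψ part decreases by $\Psi=\psi(x+e)+\psi(x-e)-2\psi(x)$.

The maximum of $f$ can increase only if $0<x<\tau$ and $e\ge x$, because $e<x$ implies $f(x-e)\ge f(x)$. In that case the increase is at most
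$$f(x)-f(x+e)\le\frac g{72\tau}\min(3e^2,\tau^2)\le\frac g{24\tau}\min(e,\tau)^2\le\frac\Psi2 .$$
The last step holds because Ψ increases with $e$ and $\psi''\ge g/(12\tau)$ on $[-2\tau,2\tau]$. So either penalty decreases by at least $\Psi/2$, and both are Δ-grouping.

Now apply this replacement to a minimizer with $2e=\hat\beta_j-\hat\beta_k>\Delta$ and residual $\hat r$. The loss changes by $e(x_j-x_k)'\hat r/n+e^2(1-\Sigma_{jk})$, and $\Psi\ge\omega e^2$. Hence $\omega e/4\le(x_j-x_k)'\hat r/n$. As in Zou and Hastie (2005), the result follows from the Cauchy–Schwarz inequality and $\|\hat r\|\le\|y\|$. □

The lower bounds rest on two lemmas.

**Lemma 1.** *Let $\sum_j\rho(b_j)$ be Δ-grouping, and let $\delta\ge\Delta$ be positive. Then*

*(i) $\rho(t)\ge\rho(t-3\delta)+\rho(\delta)$ for $t\ge3\delta$;*

*(ii) $\inf_{t>0}\rho(t)/t=\inf_{0<t\le\delta}\rho(t)/t$.*

**Proof.** Let φ be the greatest convex minorant of ρ on $[0,t]$. Since ρ is bounded and lower semicontinuous there, $Z=\{\varphi=\rho\}$ is closed and contains $0$ and $t$. Moreover, φ is affine on the closure of each component $(u,v)$ of $[0,t]\setminus Z$.

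If $v-u>\Delta$, every pair with sum $u+v$ and difference at most Δ lies in $(u,v)$. Its penalty then exceeds $\varphi(u)+\varphi(v)=\rho(u)+\rho(v)$, a contradiction. So all components have length at most δ.

The function φ is nondecreasing and superadditive, and $Z$ meets both $[\delta,2\delta]$ and $[t-3\delta,t-2\delta]$. Thus
$$\rho(t)=\varphi(t)\ge\varphi(t-2\delta)+\varphi(2\delta)\ge\rho(t-3\delta)+\rho(\delta).$$
For (ii), let $t>\delta$ and pick $s\in Z\cap(0,\delta]$. Convexity gives $\rho(t)/t\ge\rho(s)/s$. □

The second lemma bounds the cost of moving each fitted value to the next larger observation.

**Lemma 2.** *Consider $d$ independent observations with a common density that is at least $1/(3W)$ on an interval $I$ of length $W$. Let $\eta_1<\dots<\eta_r$ be those in $I$. Put $h=24W/d$, and let $i_0$ maximize $\eta_i-hi$ over $i\le r$. There is a function $Q\ge0$ of the observations, with $\mathrm EQ\le hW$, such that*
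$$G:=\frac12\sum_{i=i_0}^{r-1}\{(\eta_{i+1}-b_i)^2-(\eta_i-b_i)^2\}\le h\sum_{i=1}^r(\eta_i-b_i)+Q$$
*for all $b_1\le\dots\le b_r$ with $b_i\le\eta_i$.*

**Proof.** Let $N(t,x)$ count the observations in $(t,x)$. Define
$$U(t)=\sup_{x\in I,\,x\ge t}\{x-t-hN(t,x)\},\qquad Q=\int_IU(t)\,dt .$$
If $U(t)>s$, there is an integer $k\ge0$ with $t+s+kh\in I$ and $N(t,t+s+kh)\le k$. This count is binomial with mean $\mu\ge8(s/h+k)$, and
$$\mathrm P(N\le k)\le e^k\,\mathrm Ee^{-N}\le e^{k-\mu/2}.$$
Summing over $k$ gives $\mathrm P(U(t)>s)\le2e^{-4s/h}$. Hence $\mathrm EQ\le hW$.

Next, $G$ is the area of
$$\bigcup_{i=i_0}^{r-1}\{(t,x):\eta_i\le x<\eta_{i+1},\ b_i<t<x\}.$$
Fix $t$ with a nonempty section, and let $l<r$ be the largest index with $b_l<t$. The section has length $\eta_{l+1}-\max(t,\eta_{i_0})$. Put $n(t)=\#\{i\le r:b_i<t<\eta_i\}$.

If $t<\eta_{i_0}$, the choice of $i_0$ bounds this length by $h(l+1-i_0)\le hn(t)$. Otherwise $t\in I$, and the length is at most $hN(t,\eta_{l+1})+U(t)\le hn(t)+U(t)$. Integrate over $t$ and use $\int n(t)\,dt=\sum_i(\eta_i-b_i)$. □

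Below, $\Pi_A$ is the orthogonal projection onto the span of $X_A$, and $w_k=x_k'(I_n-\Pi_{\mathcal O})\varepsilon/n$.

**Proof of Theorem 1.** We improve on a supposed minimizer by splitting one large coefficient among false variables. The fit on $\mathcal O$ is then repaired by a cyclic permutation, which does not change the penalty.

Put $a=32T$. In case (i), let $W=3a$ and $m=\lfloor T/\delta\rfloor$. In case (ii), let $W=9\delta$ and $m=1$. We may assume $m\le d$, since otherwise $T\delta>d\lambda^2$ and (i) is trivial. We may also assume that $d$ is large in terms of θ. Set $h=24W/d$ and $\nu=h\sqrt d/\theta$. Then $\nu\le T$ in case (i) and $\nu\le\delta$ in case (ii).

*Step 1: a likely event.* Draw $\beta^o_1,\dots,\beta^o_d$ uniformly from $I=[a,a+W]$, independently of each other and of ε. The entries of $\eta=X_{\mathcal O}'y/n$ are independent and identically distributed. Since $W\ge\sigma/\sqrt n$, their density on $I$ is at least $\{\Phi(1)-1/2\}/W>1/(3W)$. Let $\mathcal E$ be the event that

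- (a) $|\eta_j-\beta^o_j|\le2\lambda$ for all $j\le d$, and $|w_{d+1}|\le2\lambda$;
- (b) the lowest and highest sixths of $I$ each contain at least $d/20$ of the $\eta_j$;
- (c) at least $d$ indices $k>d+1$ have $w_k\ge\lambda/2$.

Gaussian and binomial tail bounds show that (a) and (b) hold with probability $1-o(1)$.

For (c), form $2d$ disjoint groups of $N\ge\sqrt p/4$ indices greater than $d+1$. The corresponding variables $\sqrt n\,w_k/\sigma$ are standard normal with correlations at most $1/2$. By Slepian's inequality, each group maximum stochastically dominates $(Z_0+\max_{1\le i\le N}Z_i)/\sqrt2$, where the $Z_i$ are independent standard normal. This exceeds $\sqrt{\log p}/2$ with probability $1-o(1)$. Markov's inequality for the number of failing groups gives (c). Thus $\mathrm P(\mathcal E^c)\le e_d\to0$.

*Step 2: properties of a minimizer.* Write a coefficient vector as $(b,v,u)\in\mathbb R^d\times\mathbb R\times\mathbb R^B$, where $B=\{d+2,\dots,p\}$. Up to a constant, the loss equals
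$$\frac12\|\eta-b\|^2-v\Big\{\frac\theta{\sqrt d}\sum_{j\le d}(\eta_j-b_j)+w_{d+1}\Big\}+\frac{v^2}2-w_B'u+\frac12u'\Sigma_Bu .\tag2$$

Suppose that $\mathcal E$ holds and that $(b,0,0)$ is a minimizer with support $\mathcal O$ for some Δ-grouping penalty. Put $z=\eta-b$ and $L=\sum_jz_j$.

Projecting $b_j$ onto $[0,\eta_j]$ shows that $0<b_j\le\eta_j$. Exchanging two coordinates shows that $\eta_i<\eta_j$ implies $b_i\le b_j$. Moving $b_j$ to position $d+1$ changes (2) by
$$b_j\{\eta_j-\theta(L+b_j)/\sqrt d-w_{d+1}\},$$
which must be nonnegative. Taking $\eta_j\in I$ gives $L\le5a\sqrt d/\theta$.

Relabel $\mathcal O$ so that $\eta_1<\dots<\eta_r$ are the entries in $I$. By (b), one of them has $z_i\le20L/d\le a/2$. Hence
$$b_r\ge a/2=16T .$$
The index $i_0$ of Lemma 2 satisfies $h(i_0-1)\le W$, so $i_0\le1+d/24\le d/20$. Thus $\eta_{i_0}$ is in the lowest sixth of $I$, and $\eta_r$ is in the highest.

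*Step 3: splitting.* Put
$$x=\{b_r-(\eta_r-\eta_{i_0})\}_+=(\eta_{i_0}-z_r)_+ .$$
Let $u$ equal $\lambda/3$ on $m$ of the indices in (c), and zero elsewhere. We claim that $J$ does not increase when $b_r$ is replaced by $x$ and the inactive coordinates are replaced by $(\nu,u)$.

In case (i), apply the definition of Δ-grouping to a coordinate of value $t$ and a zero coordinate. Both new values are at least $(t-\Delta)/2$. A value obtained from $t$ by $l$ successive splits is therefore at least $2^{-l}t-\Delta$.

Split coordinate $r$ with coordinate $d+1$. Split coordinate $d+1$ with one index in the support of $u$. Then fill that support by a binary tree of depth $\lceil\log_2m\rceil$. The resulting values are at least

- $(b_r-\Delta)/2$ in position $r$;
- $b_r/4-\Delta\ge3T\ge\nu$ in position $d+1$;
- $b_r/(8m)-\Delta\ge\delta\ge\lambda/3$ on the support of $u$.

Since $\eta_r\ge7a/2$ and $\eta_{i_0}\le3a/2$, we have $\eta_r-\eta_{i_0}\ge(\eta_r+\Delta)/2\ge(b_r+\Delta)/2$. Thus $x\le(b_r-\Delta)/2$, and monotonicity proves the claim.

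In case (ii), $\eta_r-\eta_{i_0}\ge6\delta$, so $x\le b_r-6\delta$. Two applications of Lemma 1(i) give
$$\rho(b_r)\ge\rho(b_r-6\delta)+2\rho(\delta)\ge\rho(x)+\rho(\nu)+\rho(\lambda/3).$$

*Step 4: permuting.* Now place $x$ in position $i_0$, and place $b_i$ in position $i+1$ for $i_0\le i<r$. Since $0\le\eta_{i_0}-x\le z_r$, the first term of (2) exceeds its original value by at most $G$. The residuals on $\mathcal O$ now sum to $L+b_r-x\ge L$. The last two terms of (2) total at most $-m\lambda^2/6+m\lambda^2/12$.

Optimality and Lemma 2 give
$$0\le G-hL+2\lambda\nu+\frac{\nu^2}2-\frac{m\lambda^2}{12}\le Q+25\nu^2-\frac{m\lambda^2}{24},$$
where we used $2\lambda\nu\le\lambda^2/24+24\nu^2$.

Correct selection is therefore confined to the event
$$\mathcal E^c\cup\{Q+25\nu^2\ge m\lambda^2/24\},$$
which does not depend on the penalty. By Markov's inequality, its probability is at most $e_d+K'W^2/(\theta^2dm\lambda^2)$ for a universal $K'$. In case (i), $W=96T$ and $m\ge T/(2\delta)$. In case (ii), $W=9\delta$ and $m=1$. The stated bounds thus hold on average over $\beta^o$, and hence for some fixed $\beta^o$. □

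**Proof of Theorem 2.** We use the transfer principle of Oliveira (2016), in the form
$$v'\Sigma v\ge c_*\|v\|^2-\|v\|_1^2/(d^*-1),\qquad v\in\mathbb R^p.\tag3$$
To verify it, let $Y$ equal $\|v\|_1\operatorname{sgn}(v_j)$ times the $j$th unit vector with probability $|v_j|/\|v\|_1$. The mean $\bar Y$ of $d^*$ independent copies is $d^*$-sparse. Expanding $\mathrm E\,\bar Y'(\Sigma-c_*I)\bar Y\ge0$ gives (3).

With probability at least $1-2/p$,
$$\|\Sigma_{\mathcal O}^{-1}X_{\mathcal O}'\varepsilon/n\|_\infty\le\frac{2\lambda}{\sqrt{c_*}},\qquad\|(\Pi_{A\cup\mathcal O}-\Pi_{\mathcal O})\varepsilon\|\le4\lambda\sqrt{n|A|}\ \text{ for all }A\subseteq\mathcal O^c.\tag4$$
Indeed, the first inequality fails with probability at most $|\mathcal O|p^{-2}$. Since $\mathrm P(\chi^2_k>x)\le2^{k/2}e^{-x/4}$, the second fails with probability at most $\sum_{k\ge1}(\sqrt2p^{-3})^k\le1/p$. We work on (4), which also gives $|w_k|\le4\lambda$.

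Put $c_0=g\Delta/2$ and $\Gamma=64dg^2/c_*$. In case (i), $c_0=150\lambda^2$ and $\Gamma=64\lambda^2$. In case (ii), $c_0\le64\lambda^2$, and either $c_0=64\lambda^2$ or $g=8\lambda$.

*The oracle estimator.* The summands in (1) are convex and $2g$-Lipschitz. So the residual $r^o=y-X\hat\beta^o$ satisfies $\|X_{\mathcal O}'r^o/n\|_\infty\le2g$, and
$$\|\Pi_{\mathcal O}r^o\|^2/n\le4dg^2/c_*,\qquad\|\hat\beta^o-\beta^o\|_\infty\le2\lambda/\sqrt{c_*}+2g\sqrt d/c_* .$$
The signs of $\hat\beta^o$ are therefore correct. Moreover, $\mu=\min_{\mathcal O}|\hat\beta^o_j|$ is at least $60\lambda/\sqrt{c_*}$ in case (i), and at least $62\lambda/\sqrt{c_*}+\tau$ in case (ii). In both cases,
$$c_*\mu^2/16>c_0+\Gamma.\tag5$$
In case (ii), we also have $\max_jf(\hat\beta^o_j)=0$.

*A competing vector.* Suppose $M(b)\le M(\hat\beta^o)$. Put
$$v=b-\hat\beta^o,\qquad q^2=v'\Sigma v,\qquad R=\sum_{k\notin\mathcal O}\rho_0(b_k).$$
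Let $N$ count the nonzero entries of $b$ outside $\mathcal O$, and let $D$ count its zero entries in $\mathcal O$. Then $R\ge c_0N$ and $R\ge g\|v_{\mathcal O^c}\|_1$. Set $F=0$ in case (i) and $F=\max_jf(b_j)$ in case (ii). We have
$$\begin{aligned}
(\Pi_{\mathcal O}r^o)'Xv/n&\le q^2/8+8dg^2/c_*,\\
\varepsilon'(I_n-\Pi_{\mathcal O})Xv/n&\le4\lambda\min\{q\sqrt N,\|v_{\mathcal O^c}\|_1\}\le q^2/8+R/2,\\
J(b)-J(\hat\beta^o)&\ge R+F-2g\|v_{\mathcal O}\|_1-c_0D .
\end{aligned}$$
The second line uses (4) and the fact that $c_0\ge64\lambda^2$ or $g=8\lambda$. The change in loss is $q^2/2-r^{o\prime}Xv/n$. With $S=\max(\|v\|,4g\sqrt d/c_*)$, it follows that
$$q^2/4+R/2+F\le4g\sqrt d\,S+c_0D.\tag6$$

By (6), either $R\le16g\sqrt d\,S$, or $c_0>0$ and $R\le4c_0D$. In the latter case $N\le4d$. Both alternatives give $\|v\|_1\le17\sqrt d\,S$, so (3) yields $q^2\ge c_*\|v\|^2-c_*S^2/2$.

If $S=\|v\|$, use $4g\sqrt d\,S\le c_*S^2/16+\Gamma$ in (6). Otherwise, use $4g\sqrt d\,S=\Gamma/4$ and $c_*\|v\|^2/16\le\Gamma/64$. Either way,
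$$c_*\|v\|^2/16+R/2+F\le c_0D+\Gamma.\tag7$$
Since $\|v\|^2\ge D\mu^2$, (5) and (7) force $D=0$.

Suppose $N\ge1$. In case (i), $R/2\ge75\lambda^2>\Gamma$, contradicting (7). In case (ii), (7) gives $\|v\|\le32g\sqrt d/c_*\le\tau/2$. A false coefficient then makes $F\ge g\tau/96>\Gamma$, again a contradiction.

Thus $b$ has support $\mathcal O$. On such vectors $M$ is at least the strictly convex criterion (1), with equality at $\hat\beta^o$. Hence $b=\hat\beta^o$. □

**Proof of Corollary 1.** For existence in (i), use Theorem 2(ii) when $\Delta\le\beta_*$. For large $K_2$, the hypothesis then gives $2\tau\le\beta_*/2$. When $\Delta>\beta_*$, and for existence in (ii), we have $\Delta^2\ge K_2d\lambda^2$ and Theorem 2(i) applies.

For nonexistence, take $\theta=\min(1/2,1-c_*,c^*-1)$. Realize the first $d+1$ columns of (H) in the first $d+1$ rows. Their Gram matrix has eigenvalues $1$ and $1\pm\theta$. Fill the remaining columns with normalized independent random signs in the remaining rows. For large $K_0$, this block satisfies the SRC with rank $\lceil600d/c_*\rceil$ and bounds $1\pm\theta$ with positive probability (Baraniuk et al. (2008)). So $\mathcal C$ contains a design satisfying (H). For small $K_1$, Theorem 1 bounds the probability of correct selection by $1/2+o(1)$. □

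**Proof of Theorem 3.** *Lower bound.* Let $\kappa\ge1$, and suppose that ρ is Δ-grouping and selects strong signals. We may assume $\Delta>0$. Let $k$ attain κ, put $\vartheta=\Sigma_{\mathcal O}^{-1}\Sigma_{\mathcal O,k}$, and choose an admissible ε with $x_k'\varepsilon/n=\lambda_0$.

Consider the signals $\beta(t)=\beta(0)+t\vartheta$ on $\mathcal O$, for $t\ge0$. Here $|\beta_j(0)|=\beta_*$ and $\beta_j(0)\vartheta_j\ge0$. Define
$$V(t)=\min_{b\in\mathbb R^{\mathcal O}}\Big[\tfrac12\{\beta(t)-b\}'\Sigma_{\mathcal O}\{\beta(t)-b\}+\sum_j\rho(b_j)\Big].$$
Let $b(t)$ be a minimizer of $M$ with support $\mathcal O$, and put $z(t)=x_k'\{y-Xb(t)\}/n$. The function $V$ is a quadratic plus a finite concave function. Wherever it is differentiable, $V'(t)=z(t)-\lambda_0$.

Let $g=\inf_{s>0}\rho(s)/s$. Then $V(t)\ge g\kappa t-O(1)$, so
$$\zeta:=\sup_tz(t)\ge\lambda_0+\kappa g .$$
Optimality in coordinate $k$ gives $\rho(s)\ge\zeta s-s^2/2$ for all $s>0$. In particular, ζ is finite. By monotonicity, $\rho(s)/s\ge H(s)$, where $H(s)=\zeta-s/2$ for $s\le\zeta$ and $H(s)=\zeta^2/(2s)$ for $s\ge\zeta$.

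Since $H$ decreases, Lemma 1(ii) gives $g\ge H(\Delta)$. Hence $\lambda_0\le\zeta-\kappa H(\Delta)$. If $\Delta\ge\zeta$, the right side is $\zeta-\kappa\zeta^2/(2\Delta)\le\Delta/(2\kappa)$. If $\Delta<\zeta$, it is at most $\Delta(1-\kappa/2)\le\Delta/(2\kappa)$. Thus $\Delta\ge2\kappa\lambda_0$.

*Upper bound.* For $g>0$, let $b^o$ equal $\beta^o_{\mathcal O}-g\Sigma_{\mathcal O}^{-1}\operatorname{sgn}(\beta^o_{\mathcal O})$ on $\mathcal O$ and zero elsewhere. Then $z=X'(y-Xb^o)/n$ satisfies $z_{\mathcal O}=g\operatorname{sgn}(\beta^o_{\mathcal O})$, and $|z_k|\le\kappa g+\lambda_0$ for $k\notin\mathcal O$. If $\kappa<1$, these are the optimality conditions of the Lasso at level $g=\lambda_0/(1-\kappa)$ once the signals are strong. Hence $\Delta_X=0$.

If $\kappa\ge1$, take $g=\lambda_0/\kappa$, $c_0=2\lambda_0^2/c_{\min}$ and any $\Delta>c_0/g$. Use the staircase penalty
$$\rho(t)=\max\{c_0\lceil|t|/\Delta\rceil,\ g|t|\}.$$
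It is subadditive. For $s>0$ and $l=\lceil s/\Delta\rceil$, it satisfies $\rho(is/l)\le(i/l)\rho(s)$ for $i=0,\dots,l$. So the pair $(s\lfloor l/2\rfloor/l,\ s\lceil l/2\rceil/l)$ has the least penalty among pairs with sum $s$, and its entries differ by at most Δ. Thus ρ is Δ-grouping.

Since $g\Delta>c_0$, we have $\rho(t)=g|t|$ for large $|t|$. For strong signals and every $v$, therefore,
$$M(b^o+v)-M(b^o)\ge\sum_{k\notin\mathcal O,\ v_k\ne0}\Big(\frac{c_{\min}}2v_k^2-2\lambda_0|v_k|+c_0\Big)\ge0 .$$
Letting $\Delta\downarrow c_0/g=2\kappa\lambda_0/c_{\min}$ completes the proof. □
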